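\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Multipoint evaluation of finite element functions]{Multipoint evaluation of Lagrange finite element functions on shape regular meshes by sparse neural networks of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact neural representations of a Lagrange finite element function with $N$ degrees of freedom use order $N$ weights for one evaluation point. Interpolating onto the $M$ nodes of another mesh with such a representation therefore takes order $NM$ operations. We determine how far this cost can be reduced by a single feedforward network that receives all $M$ points. For every conforming, shape regular simplicial mesh, with arbitrary grading and in any fixed dimension and polynomial degree, we construct an exact network with $O(N+M\log N)$ weights and depth $O(\log^2N)$. It has skip connections, and its only nonlinearities are $\mathrm{ReLU}$ and $\mathrm{ReLU}^2$. For almost every finite element function, no network with step and ReLU power activations has size of smaller order, at any depth. Thus $N/\log N$ points cost the same order as one point, and $N$ points cost $\Theta(N\log N)$. We also show that the latter order is out of reach when the depth and the activation degree are fixed. Finally, even for linear elements, networks with only step and ReLU activations need order $NM$ weights if each weight depends on boundedly many nodal values.
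\end{abstract}

\maketitle

\section{Introduction}
A feedforward network performs the same operations on every input. Writing a finite element function as a network therefore removes the mesh search from its evaluation, but it replaces that search by work on every element. For one point this is unavoidable, since the network has to hold all the nodal values. Applications, however, ask for many points at once. It is then natural to ask whether the whole mesh must be paid for at each of them.

Exact representation at one point is well understood. He, Li, Xu and Zheng \cite{HLXZ} treated linear elements by ReLU networks, and Longo et al.\ \cite{Longo} obtained size bounds without a convexity assumption on the vertex patches. He and Xu \cite{HX} and Opschoor and Schwab \cite{OS} covered all degrees with $\mathrm{ReLU}$ and $\mathrm{ReLU}^2$. Hao, Huang and Yi \cite{HHY} assemble a network of fixed depth from barycentric layers, element indicators and product modules. They use it to move a solution between non-matching meshes in an adaptive parabolic solver, with no external point location. More recently, Hu, Jin and Xu \cite{HJX} reached two hidden layers with the help of a step activation, and Hu and Xu \cite{HuXu} determined the optimal depth for continuous activations. On a shape regular mesh with $N$ degrees of freedom, the best size in these works is of order $N$ per point. Transfer to $M$ nodes thus costs order $NM$, and we know of no smaller published network bound for this task.

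Boolean complexity suggests that work can be shared. Uhlig \cite{Uhlig} showed that many copies of a worst-case Boolean function cost no more than one, asymptotically. The batch codes of Ishai et al.\ \cite{IKOS} share the cost of reading a table. Closest to our problem, Holmgren and Rothblum \cite{HR} select $M$ out of $n$ bits with a Boolean circuit of size $O(n+M\log^3n)$. Related tools are self-routing superconcentrators \cite{Pip}, compaction circuits \cite{ALS} and data-oblivious geometric algorithms \cite{EGT}. All of these rest on discrete decisions. A network with continuous activations cannot carry a label through a comparison, because the label would jump at a tie. Nor can ties be ignored: once the points share a circuit, one point near a tie may corrupt the values at the others.

The present paper determines the order of the smallest exact network for
\[
\mathcal E_M[u_h]:\Omega^M\to\R^M,\qquad
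(x_1,\dots,x_M)\mapsto\bigl(u_h(x_1),\dots,u_h(x_M)\bigr).
\]
Meshes are conforming and shape regular, the dimension and the degree are fixed, and skip connections are allowed. Size means the number of weights and biases. Our results are the following.
\begin{enumerate}
\item For every $u_h$ and every $M$, a $\mathrm{ReLU}$--$\mathrm{ReLU}^2$ network of size $O(N+M\log N)$ and depth $O(\log^2N)$ computes $\mathcal E_M[u_h]$ at all inputs, including points on element interfaces (Proposition~\ref{prop:main}).
\item For almost every $u_h$ this order is optimal for every $M$, even if step activations and all ReLU powers are allowed (Proposition~\ref{prop:lower}).
\item For almost every $u_h$, networks of fixed depth $L$ and fixed activation degree need size at least of order $MN^{1/(dL)}$ in dimension $d$ (Proposition~\ref{prop:depth}).
\item For linear elements, step and ReLU networks in which each parameter depends on at most $s$ nodal values need size $NM/s$ (Proposition~\ref{prop:local}). The network in (1) has $s=1$ for nodal values in $[-1,1]$.
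\end{enumerate}
The construction rests on one principle. The network moves lower bounds for a Lipschitz function in place of labelled data. An undecided comparison can only weaken such a bound, and we arrange that each point receives at least one bound that is exact.

Section~\ref{sec:net} builds the network, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:app} draws the consequences for mesh transfer. Section~\ref{sec:con} discusses limitations and open questions.

\section{Sparse neural network for multipoint evaluation}\label{sec:net}
After fixing notation, we build a ReLU network that reads a one-dimensional table at many points by sorting. We then introduce selection modules and use them to bring the cost of a table down to the optimal order. Finally, we express a finite element function through boundedly many tables and one local block.

\subsection{Lagrange finite element spaces and network model}
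Let $\mathcal T_h=\{K_1,\dots,K_c\}$, $c\ge2$, be a conforming mesh of closed $d$-simplices with union $\Omega\subset\R^d$. We assume that each element $K$, of diameter $h_K$, contains a ball of radius $h_K/\kappa$. Neither quasi-uniformity nor convexity of $\Omega$ is assumed. For $p\ge1$, let
\[
V_h^p=\{v\in C(\Omega): v|_K\in P_p(K)\text{ for all }K\in\mathcal T_h\}
\]
have Lagrange nodes $z_1,\dots,z_N$ and nodal basis $\Phi_1,\dots,\Phi_N$. We identify $u_h=\sum_ju_j\Phi_j$ with $\bm u\in\R^N$. All implied constants depend only on $d,p,\kappa$, logarithms have base $2$, and $[n]=\{1,\dots,n\}$.

Shape regularity enters through the standard packing property:
\begin{equation}\label{eq:pack}
\text{a cube of side $\ell$ meets at most $C_0=O(1)$ elements with $2h_K\ge\ell$.}
\end{equation}
Indeed, shrink each such $K$ by the factor $\ell/(2h_K)$ about one of its points in the cube. This gives balls of radius $\ell/(2\kappa)$ with disjoint interiors inside a cube of side $2\ell$. In particular, each vertex lies in at most $C_0$ elements, so $c\asymp N$.

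As in \cite{HHY}, put $\sigma_k(t)=\max\{t,0\}^k$ for $k\ge1$, and let the step activation $\sigma_{\mathrm c}(t)$ equal $1$ for $t\le1$ and $0$ otherwise. A \emph{network} is a directed acyclic graph of inputs and neurons, with some neurons marked as outputs. Each neuron applies the identity, $\sigma_{\mathrm c}$ or some $\sigma_k$ to an affine combination of its predecessors. The \emph{size} is the number of edges plus the number of neurons. The \emph{depth} is the largest number of neurons on a path.

A \emph{ReLU network} uses only the identity and $\sigma_1$. It computes $|t|$, the maximum and minimum of two numbers, and $\clip(t)=\min\{1,\sigma_1(t)\}$ with size $O(1)$. We use two classical circuits. All prefix maxima of $n$ numbers can be computed with $O(n)$ binary maxima in depth $O(\log n)$ \cite{LF}. There are sorting networks for $n$ numbers with $O(n\log n)$ comparators and depth $O(\log n)$ \cite{AKS}.

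\begin{proposition}[Exact multipoint evaluation]\label{prop:main}
For every $M\ge1$ there is a network of size $O(N+M\log N)$ and depth $O(\log^2N)$ that computes
\[
(\bm u,x_1,\dots,x_M)\mapsto\bigl(u_h(x_1),\dots,u_h(x_M)\bigr)
\qquad\text{on }[-1,1]^N\times\Omega^M .
\]
It has $O(M)$ neurons with activation $\sigma_2$, and all the others use $\sigma_1$ or the identity.
\end{proposition}

For a given $u_h$, replace the input $u_j$ by a neuron with bias $u_j$. Rescaling the outputs removes the restriction $|u_j|\le1$. The rest of this section proves the proposition.

\subsection{Network architecture of envelopes and tables}
The \emph{tent} with apex $t$ and height $v$ is the function
\[
\theta(x)=v-|x-t|=\min\{\theta^-+x,\ \theta^+-x\},\qquad \theta^\pm=v\pm t .
\]
A network stores it as the pair $(\theta^-,\theta^+)$. Decreasing either entry lowers the tent everywhere. The \emph{envelope} of a family of tents is $F=\max_j\theta_j$. It is $1$-Lipschitz, so a tent with apex $y$ and height at most $F(y)$ lies below $F$.

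\begin{lemma}\label{lem:sort}
A ReLU network of size $O((n+M)\log(n+M))$ and depth $O(\log(n+M))$ maps any $n$ tents and any $x_1,\dots,x_M\in\R$ to $F(x_1),\dots,F(x_M)$.
\end{lemma}

\begin{proof}
For each $i$, add the tent with apex $x_i$ and height $\theta_1(x_i)$. This does not change $F$, and it now suffices to evaluate $F$ at every apex.

Run a sorting network on the apexes. A comparator receiving tents $\theta,\theta'$ with apexes $t,t'$ returns two tents with apexes $t_-=\min\{t,t'\}$ and $t_+=\max\{t,t'\}$. Their heights are the values of $\max\{\theta,\theta'\}$ at $t_-$ and $t_+$. The new tents lie below $\max\{\theta,\theta'\}$, and each old tent lies below a new one with the same apex. Hence $F$ is preserved. Once the apexes are sorted,
\[
F(t_i)=\max\Bigl\{\max_{j\le i}\theta_j^+-t_i,\ \max_{j\ge i}\theta_j^-+t_i\Bigr\},
\]
which prefix and suffix maxima compute for all $i$.

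Now visit the comparators in reverse order, reading their apexes through skip connections. If $F(t_-)$ and $F(t_+)$ are known, then
\[
F(y)=\max\bigl\{F(t_-)-|y-t_-|,\ F(t_+)-|y-t_+|\bigr\}\qquad\text{for }y\in\{t,t'\},
\]
because $F$ is $1$-Lipschitz and $y\in\{t_-,t_+\}$. Each comparator costs $O(1)$ in both passes.
\end{proof}

For $\eta>0$, call a family $\theta_0,\dots,\theta_n$ \emph{$\eta$-regular} if $t_{j+1}-t_j\ge\max\{\eta,|v_{j+1}-v_j|\}$ for all $j$. Then $\theta_j^+$ is nondecreasing and $\theta_j^-$ is nonincreasing in $j$, so
\begin{equation}\label{eq:two}
F=\max\{\theta_j,\theta_{j+1}\}\qquad\text{on }[t_j,t_{j+1}].
\end{equation}

Let $I_1,\dots,I_n$ be fixed, disjoint, nondegenerate compact intervals, and let $\bm a\in[-Y,Y]^n$. Let $\eta$ be the least distance between two endpoints, and put $\varepsilon=\eta/(2Y)$. Place a tent of height $\varepsilon a_j$ at each endpoint of $I_j$. This family is $\eta$-regular, and we denote its envelope by $F_{\bm a}$. The \emph{table} with intervals $I_j$ and values $a_j$ is
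\begin{equation}\label{eq:table}
T_{\bm a}(x)=\varepsilon^{-1}\bigl(F_{\bm a}(\bar x)-F_{\bm 0}(\bar x)\bigr),\qquad x\in\R,
\end{equation}
where $\bar x$ is the point nearest to $x$ in the convex hull of the intervals. By \eqref{eq:two}, $T_{\bm a}=a_j$ on $I_j$. Moreover $|T_{\bm a}|\le Y$, and $T_{\bm a}$ is $(2/\varepsilon)$-Lipschitz. Reading a table thus amounts to evaluating two envelopes. The tents are affine in $\bm a$, so the values may be signals of the network.

\subsection{Network architecture of selection modules}
Lemma~\ref{lem:sort} sorts all the tents, although by \eqref{eq:two} only $2M$ members of a regular family matter. We need a continuous way to extract them.

An \emph{$(n,m)$-selector} consists of a bipartite graph between $n$ \emph{items} and a set of \emph{slots}, together with a ReLU network. The network maps each vector of \emph{demands} $w\in[0,1]^n$ to numbers $\chi_{kr}\in[0,1]$, one for each edge between an item $k$ and a slot $r$, such that:
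\begin{itemize}
\item[(S1)] for every $w$ and every slot $r$, at most one $\chi_{kr}$ is nonzero;
\item[(S2)] if $|\supp w|\le m$ and $w_k=1$, then $\chi_{kr}=1$ for some $r$.
\end{itemize}
Its \emph{degree} is the largest number of edges at an item. Slots without edges are discarded.

Suppose that item $k$ carries a record $\bm y_k\in[0,H]^b$. To \emph{route} the records is to give slot $r$ the record $\sum_k\min\{\bm y_k,H\chi_{kr}\}$, with entrywise minima and the sum over adjacent items. This costs $O(b)$ per edge, and it has two properties:
\begin{itemize}
\item[(R1)] each slot record lies entrywise between $0$ and the record of an adjacent item;
\item[(R2)] if $|\supp w|\le m$, each record with demand $1$ is copied exactly to some slot.
\end{itemize}
By (R1), routed tents can only be lowered, whatever the demands are.

\begin{lemma}\label{lem:sel}
Let $n,q\ge2$ and $m\ge1$ be integers with $n\le q^5m$.
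\begin{itemize}
\item[(a)] There is an $(n,m)$-selector with $O(qm)$ slots, degree $36$, size $O(n\log n)$ and depth $O(\log^2n)$.
\item[(b)] There is an $(n,qm)$-selector with $O(qm)$ slots, degree $O(q)$, size $O(n(q+\log n))$ and depth $O((q+\log n)\log n)$.
\end{itemize}
\end{lemma}

The random graphs below go back to Pinsker \cite{Pin}, and matching in an expander by repeated rounds is standard in self-routing networks \cite{Pip}. What has to be added is a continuous form of the matching.

\begin{proof}
(a) Take $36$ disjoint sets of $16qm$ slots. Join each item to one slot of each set, uniformly and independently. Given a set $U$ of items, call a slot \emph{private} if it has exactly one neighbor in $U$. We claim that, with positive probability,
\begin{equation}\label{eq:exp}
\text{in every $U$ with $|U|\le m$, at least half of the items have a private slot.}
\end{equation}
Let $|U|=u\ge1$ and $y=qm/u\ge q$. Expose the $36u$ edges of $U$ in turn. Each repeats an earlier slot with conditional probability at most $1/(16y)$. If $U$ violates \eqref{eq:exp}, more than $18u$ edges share their slot with another, so there are more than $9u$ repeats. This has probability at most $2^{36u}(16y)^{-9u}=y^{-9u}$. There are at most $(en/u)^u\le y^{7u}$ sets of size $u$, and $\sum_{u\ge1}4^{-u}<1$. The claim follows, and we fix such a graph.

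Put $T=\lceil\log n\rceil+1$ and $s^0=(T+1)w$. For $s\in[0,\infty)^n$, let $o_{kr}(s)$ be the maximum of $0$ and of the $s_{k'}$ over the neighbors $k'\ne k$ of $r$. Define
\[
s_k^{t}=\min\Bigl\{s_k^0,\ 1+\min_{r\sim k}o_{kr}(s^{t-1})\Bigr\}\quad(1\le t\le T),
\qquad
\chi_{kr}=\clip\bigl(s_k^T-o_{kr}(s^T)\bigr).
\]
With prefix and suffix maxima at each slot, a round has size $O(n)$ and depth $O(\log n)$. Property (S1) holds because $\chi_{kr}>0$ makes $k$ the unique maximizer of $s^T$ at $r$.

The update is monotone and $s^1\le s^0$, so $s^t$ is nonincreasing in $t$. Let $U_0=\supp w$ have at most $m$ elements. Obtain $U_t$ from $U_{t-1}$ by deleting the items that have a private slot with respect to $U_{t-1}$. Then $s_k^t\le t$ for all $k\notin U_t$, by induction on $t$. Indeed, an item deleted in round $t$ has a slot whose other neighbors lie outside $U_{t-1}$. By \eqref{eq:exp}, $U_T$ is empty. If $w_k=1$, we thus have $s_k^T\le T<s_k^0$. Hence, for some $r$,
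\[
s_k^T=1+o_{kr}(s^{T-1})\ge1+o_{kr}(s^T),
\]
which is (S2).

(b) There are maps $f_1,\dots,f_{8q}:[n]\to[m]$ such that
\begin{equation}\label{eq:disp}
\sum_{t=1}^{8q}|f_t(U)|>qm\qquad\text{whenever }|U|\ge m.
\end{equation}
To see this, choose them at random and let $|U|=m$. There are at most $2^{8qm}$ choices of sets $A_t\subset[m]$ with $\sum_t|A_t|\le qm$. For each choice, the probability that $f_t(U)\subset A_t$ for all $t$ is $\prod_t(|A_t|/m)^m\le8^{-8qm}$, by the arithmetic-geometric mean inequality. The total failure probability is at most $(eq^5)^m4^{-8qm}<1$.

Join item $k$ to the slots $(t,f_t(k))$. For $t=1,\dots,8q$ in turn, and for all $k$ in parallel, compute
\begin{gather*}
o_k=\max\bigl(\{0\}\cup\{w_{k'}:k'<k,\ f_t(k')=f_t(k)\}\bigr),\\
\chi_{k,(t,f_t(k))}=\clip\bigl(4(w_k-o_k)-2\bigr),
\end{gather*}
and then replace $w_k$ by $\min\{w_k,4o_k\}$. Each round has size $O(n)$ and depth $O(\log n)$. Feed the final demands to the selector of (a), which has its own slots.

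If item $k$ has $\chi>0$ in some round, then $w_k>1/2$. Every later item $k'$ at the same slot has $o_{k'}>1/2$ and hence $\chi=0$. This proves (S1).

Suppose that at most $qm$ demands are nonzero initially, and let $U$ be the final support. Demands never increase. In round $t$, each slot $(t,i)$ with $i\in f_t(U)$ therefore has a neighbor with positive demand, and the first such neighbor has its demand set to $0$. It follows that $\sum_t|f_t(U)|\le qm$, so $|U|<m$ by \eqref{eq:disp}. Consider an item with initial demand $1$. If its demand stays equal to $1$, part (a) applies to it. Otherwise $o_k<1/4$ in the first round in which it drops, and $\chi=1$ in that round. This proves (S2).
\end{proof}

\subsection{Network architecture of tables of optimal size}
The following proposition is the core of the construction.

\begin{proposition}[Envelopes at optimal cost]\label{prop:env}
Let $n\ge2$, $M\ge1$ and $\eta,H>0$. There is a ReLU network of size $O(n+M\log n)$ and depth $O(\log^2n)$ with the following property. It maps every $\eta$-regular family $\theta_0,\dots,\theta_n$ with entries in $[-H,H]$, and all $x_1,\dots,x_M\in[t_0,t_n]$, to $F(x_1),\dots,F(x_M)$. The implied constants are absolute.
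\end{proposition}

We first prove a weaker estimate, a continuous counterpart of the bound in \cite{HR}. It will be applied to short pieces of the family, which may have been damaged by routing.

\begin{lemma}\label{lem:weak}
Let $n\ge2$, $M\ge1$ and $\eta,H>0$. A ReLU network of size $O(n+M\log^3n)$ and depth $O(\log^2n)$ maps any tents $\theta_0,\dots,\theta_n\in[0,H]^2$ and any $x_1,\dots,x_M\in\R$ to numbers $F_i\le F(x_i)$. Equality holds if the family is $\eta$-regular and $x_i\in[t_0,t_n]$.
\end{lemma}

\begin{proof}
Put $q=\lceil\log n\rceil+1$. By treating the points in parallel batches, it suffices to obtain size $O(n)$ for $M=\lceil n/q^3\rceil$.

Group the intervals $[t_j,t_{j+1}]$ into $\lceil n/q\rceil$ runs of at most $q$ consecutive intervals. The record of a run lists its tents, including both end tents, and is padded by repetition to $q+1$ tents. If the end apexes of run $k$ are $t$ and $t'$, its demand is
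\[
w_k=\clip\Bigl(1-\frac2\eta\Bigl(\min_i\Bigl|x_i-\frac{t+t'}2\Bigr|-\frac{t'-t}2\Bigr)\Bigr).
\]
Lemma~\ref{lem:sort}, applied to tents of height $0$ at the $x_i$, computes all demands with size $O(n)$. Route the records by Lemma~\ref{lem:sel}(a) with $m=2M$, again with size $O(n)$. The slots hold $O(q^2M)=O(n/q)$ tents. Evaluate their envelope at the $x_i$ by Lemma~\ref{lem:sort}, with size $O(n)$.

By (R1), the results are at most $F(x_i)$. For a regular family, a run has demand $1$ if it contains some $x_i$. It has positive demand only if its distance to some $x_i$ is less than $\eta/2$, and each $x_i$ accounts for at most two such runs. Thus (R2) applies, and \eqref{eq:two} gives equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
For bounded $n$, evaluate every tent at every point. For large $n$, put
\[
q=\lceil(\log n)^{1/5}\rceil,\qquad g=q^3,\qquad B=q^8 .
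\]
After appending fewer than $B$ tents of height $v_n$ at spacing $\eta$, we may assume that $n=n_0B$ with an integer $n_0\ge q^6$. After adding a constant to all heights, we may assume that all $\theta_j^\pm\ge0$. By batching, it suffices to obtain size $O(n)$ for
\[
M=n_0g=n/q^5\asymp n/\log n .
\]
The admissible inputs form a compact set. Every signal is therefore bounded, and the bounds needed for routing and for tables can be fixed one after another.

The plan is to cut the family into blocks. The points are brought to the blocks that contain few of them, and the remaining blocks are brought to the points.

\emph{Step 1: blocks and loads.} Sort the points as $y_1\le\dots\le y_M$, and put $\tau_k=t_{kB}$. For $k\in[n_0]$, \emph{block} $k$ consists of the $B+1$ tents with apex in $[\tau_{k-1},\tau_k]$. The nondecreasing function
\[
\rho(\tau)=\max\Bigl\{0,\ \max_{i\in[M]}\Bigl(i-\frac M\eta\,\sigma_1(y_i-\tau)\Bigr)\Bigr\}
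\]
satisfies $\#\{i:y_i\le\tau\}\le\rho(\tau)\le\#\{i:y_i<\tau+\eta\}$. Define the \emph{offset} $\alpha_k=\rho(\tau_{k-1}-\eta)$ and the \emph{load} $\mu_k=\rho(\tau_k)-\alpha_k\ge0$. Then
\begin{equation}\label{eq:load}
y_i\in[\tau_{k-1},\tau_k]\ \Longrightarrow\ \alpha_k<i\le\alpha_k+\mu_k,
\qquad\qquad \sum_k\mu_k\le2M .
\end{equation}
The second bound follows from $\mu_1\le\rho(\tau_1)$ and $\mu_k\le\rho(\tau_k)-\rho(\tau_{k-2})$ for $k\ge2$. Since $2\sigma_1(y-\tau)=|y-\tau|+y-\tau$, the inner maximum in $\rho$ is a linear function plus a multiple of an envelope of $M$ tents. By Lemma~\ref{lem:sort}, this step has size $O(M\log n)=O(n)$. The record of block $k$ consists of its tents, $\alpha_k$ and $\mu_k$.

\emph{Step 2: copying the heavy blocks.} Give block $k$ the demand $\clip(2\mu_k/q^6-1)$. By \eqref{eq:load}, at most $4n_0/q^3$ demands are nonzero. Route the block records by Lemma~\ref{lem:sel}(a) with $m=\lceil4n_0/q^3\rceil$. This has size $O(n)$ and produces $O(n_0/q^2)$ records, the \emph{first copies}. By (R1) and the degree bound, their loads sum to at most $72M$.

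Give a first copy with load $\mu$ the demand $\clip(2\mu/B-1)$. At most $144n_0/q^5$ of these demands are nonzero. Route the first copies by Lemma~\ref{lem:sel}(b) with $m=\lceil144n_0/q^6\rceil$. Its hypothesis holds for large $n$, because $q^5m\ge n_0/q$. There are $O(n_0/q)$ edges, so the size is again $O(n)$. The resulting $O(n_0/q^5)$ \emph{second copies} hold $O(M)$ tents in total.

All tents in all copies lie below $F$. By (R2), a block with $\mu_k\ge q^6$ has an exact first copy, and a block with $\mu_k\ge B$ has an exact second copy.

\emph{Step 3: requests for points.} Each original block issues $q^3$ \emph{requests}, and each first copy issues $q^5$. There are $O(q^3n_0)$ requests in all. For a record with offset $\alpha$ and load $\mu$, request number $j=0,1,\dots$ has
\[
\text{pointer }\ \alpha+jg\qquad\text{and demand }\ \clip(\mu/g-j+1).
\]
The demand is $1$ when $jg\le\mu$, and it is nonzero for at most $\mu/g+2$ values of $j$. Summing the loads, we find that at most $C_1n_0$ requests have nonzero demand, with an absolute constant $C_1\ge1$.

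Route the pointers by Lemma~\ref{lem:sel}(b) with $m=\lceil C_1n_0/q\rceil$. The hypothesis holds for large $n$, because $q^5m\ge q^4n_0$. The size is $O(q^3n_0\log n)=O(n)$. Call the $O(n_0)$ slots of this selector \emph{hubs}.

For each residue class modulo $2g$, form the table with intervals $[i-g,i]$ and values $y_i$, where $i\in[M]$ runs through the class. Read these $2g$ tables at the pointers of all hubs, using \eqref{eq:table} and Lemma~\ref{lem:sort}. The size is $O(gn_0\log n)=O(n)$. Each hub now holds $2g$ real numbers, its \emph{hub points}. If its pointer lies in $[i-g,i]$, then $y_i$ is one of them.

\emph{Step 4: local evaluation.} For each original block and each first copy, apply Lemma~\ref{lem:weak} to its tents and to the points of all hubs adjacent to its requests. This wiring is fixed, since it uses only the graph of the selector. Counted with multiplicity, $O(q^3n_0\cdot q\cdot g)=O(n/q)$ points are delivered. The total size is
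\[
O\bigl(n_0B+(n/q)\log^3B\bigr)=O(n).
\]
For each hub point $y$, form the tent with apex $y$ whose height is the largest result obtained for $y$. This height is at most $F(y)$. We obtain $O(n_0g)=O(M)$ tents, all below $F$.

\emph{Step 5: assembly.} Evaluate at $x_1,\dots,x_M$ the envelope of the tents of Step 4 and the tents of the second copies. By Lemma~\ref{lem:sort} this has size $O(M\log n)=O(n)$. The envelope is at most $F$, and it remains to prove equality at each $y_i$. Let $y_i\in[\tau_{k-1},\tau_k]$.

If $\mu_k\ge B$, block $k$ has an exact second copy, and \eqref{eq:two} gives equality. If $\mu_k<B$, some exact record of block $k$ issues at least $\mu_k/g$ requests: the original if $\mu_k\le q^6$, and a first copy otherwise. By \eqref{eq:load}, it has a request numbered $j=\lceil(i-\alpha_k)/g\rceil-1$. This request has demand $1$, and its pointer lies in $[i-g,i]$. By (R2), an adjacent hub receives that pointer and hence holds $y_i$. Lemma~\ref{lem:weak} and \eqref{eq:two} show that Step 4 produces the tent with apex $y_i$ and height $F(y_i)$.

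Each of the five steps has depth $O(\log^2n)$, which completes the proof.
\end{proof}

\subsection{Network architecture of Lagrange elements}
It remains to reduce $u_h$ to tables. The next lemma combines quadtree indexing of fat elements, as in \cite{BHTT}, with the shifted grids of Kolmogorov's superposition theorem \cite{Kol}.

\begin{lemma}\label{lem:loc}
There are $R=O(1)$ functions $\xi_1,\dots,\xi_R:\Omega\to[1,c]$ such that, whenever $x\in K_k$, some $\xi_\nu(x)$ equals $k$. Each $\xi_\nu$ is computed by $O(1)$ affine and ReLU operations and $d+1$ readings of fixed tables with $O(c)$ intervals.
\end{lemma}

\begin{proof}
After a similarity, $\Omega\subset[0,\frac12]^d$ and all $h_K\le\frac12$. Choose $J$ with $2^{-J}\le\min_Kh_K$, and put $\delta=2^{-J}/(d+1)$. Call a point \emph{clear} if none of its coordinates lies in an interval $(i2^{-J}-\delta,i2^{-J})$ with $i\in\mathbb Z$. Among the $d+1$ translates $x+j\delta(1,\dots,1)$, $0\le j\le d$, each coordinate rules out at most one. So one of them is clear. It therefore suffices to treat the clear points of each of the $d+1$ translated meshes, all of which lie in $[0,1)^d$. Fix one such mesh.

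For each element $K$, take the half-open dyadic cubes with side in $(h_K,2h_K]$ that meet $K$. There are at most $2^d$ of them. Let $\mathcal Q$ be the family of all these cubes. To $Q\in\mathcal Q$ attach the list of the elements $K$ that meet $Q$ and satisfy $2h_K\ge\operatorname{side}(Q)$. By \eqref{eq:pack}, we may pad each list by repetition to length $C_0$. If $y\in K$, then $K$ is on the list of the smallest cube $Q(y)\in\mathcal Q$ that contains $y$.

Let $E\subset2^{-J}\mathbb Z$ consist of $0$, $1$ and all corner coordinates of cubes in $\mathcal Q$, so that $|E|=O(c)$. For $t\in[0,1)$, let $\hat t=\sum_{j=1}^J\beta_j2^{-j}$, with $\beta_j\in\{0,1\}$, be the largest element of $E$ not exceeding $t$. Put
\[
\psi(t)=\sum_{j=1}^J\beta_j2^{d(J-j)},\qquad \zeta(y)=\sum_{l=1}^d2^{l-1}\psi(y_l).
\]
The integer $\zeta(y)$ interleaves the binary digits of $\hat y_1,\dots,\hat y_d$. For $Q\in\mathcal Q$, we have $y\in Q$ if and only if $\hat y\in Q$. The latter condition prescribes leading digits of $\zeta(y)$, so it says that $\zeta(y)$ lies in an interval of integers. Consequently, $\{0,\dots,2^{dJ}-1\}$ splits into $O(c)$ ranges $\{a,\dots,b\}$ such that the range containing $\zeta(y)$ determines $Q(y)$.

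The function $\psi$ is constant on $[t,t'-\delta]$ for consecutive $t<t'$ in $E$. These intervals contain the coordinates of every clear point. Thus $d$ readings of one table give $\zeta(y)$ at clear points. For each list position, take a second table with the intervals $[a,b+\frac12]$. Its value is the index of the element in that position on the list of $Q(y)$, or $1$ if the range is not attained. Finally, truncate the result to $[1,c]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\bm\lambda_K(x)=W_Kx+b_K$ be the barycentric coordinates of $K$, and let $\bm u_K$ list the nodal values on $K$. On $K$ we have $u_h=\bm u_K^\top\bm\phi(\bm\lambda_K)$, where the polynomial map $\bm\phi$ depends only on $d$ and $p$. For arbitrary data $\omega=(W,b,\bm v)$ of the same format, put
\[
G(\omega,x)=\bm v^\top\bm\phi(Wx+b)-\Lambda_1\Bigl(\sum_{l=1}^{d+1}\sigma_1\bigl((Wx+b)_l\bigr)-1\Bigr).
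\]
The sum is the quantity that \cite{HHY} passes to the step activation. Here it serves as a penalty. Since
\[
4ab=\sigma_2(a+b)+\sigma_2(-a-b)-\sigma_2(a-b)-\sigma_2(b-a),
\]
a $\sigma_1$--$\sigma_2$ network of size $O(1)$ computes $G$ as a function of $(\omega,x)$.

Let $\omega_k$ be the data of $K=K_k$. We claim that, for $\Lambda_1$ large enough and all $\bm u\in[-1,1]^N$,
\begin{equation}\label{eq:pen}
G(\omega_k,x)\le u_h(x)\quad\text{on }\Omega,\qquad\text{with equality on }K_k.
\end{equation}
For these data the bracket equals $\sum_l\sigma_1(-\lambda_{K,l}(x))$, which vanishes exactly on $K$. Let $x$ lie in another element $K'$. If $K\cap K'=\emptyset$, the bracket has a positive minimum on $K'$, while the two element polynomials are uniformly bounded there. Otherwise we use Hoffman's bound \cite{Hof}: the distance to the solution set of a feasible system of linear inequalities is at most a constant times the total violation. It shows that the bracket dominates a multiple of $\dist(x,K\cap K')$ on $K'$. The two element polynomials agree on $K\cap K'$ and are Lipschitz on $K'$, uniformly in $\bm u$. As there are finitely many pairs $K,K'$, the claim follows.

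Let $\omega(\xi)$ be given entrywise by the tables with intervals $[k,k+\frac12]$ and values $\omega_k$, for $k\in[c]$. Tables are bounded and Lipschitz, so $\xi\mapsto G(\omega(\xi),x)$ has a Lipschitz constant $\Lambda_2$ that does not depend on $x$ or $\bm u$. Then
\begin{equation}\label{eq:final}
u_h(x)=\max_{1\le\nu\le R}\Bigl\{G\bigl(\omega(\xi_\nu(x)),x\bigr)-\Lambda_2\dist\bigl(\xi_\nu(x),[c]\bigr)\Bigr\},
\qquad x\in\Omega .
\end{equation}
Indeed, each term is at most $G(\omega_k,x)\le u_h(x)$, where $k$ is an integer nearest to $\xi_\nu(x)$. By Lemma~\ref{lem:loc} and \eqref{eq:pen}, one term equals $u_h(x)$.

The function $-\dist(\cdot,[c])$ is the envelope of the regular family of tents of height $0$ at $1,\dots,c$. Evaluating \eqref{eq:final} at $M$ points therefore requires $O(1)$ envelopes of regular families, each with $O(c)$ tents and $O(M)$ arguments. It also requires a block of size $O(1)$ per point, and only these blocks contain $\sigma_2$. Proposition~\ref{prop:env} and $c\asymp N$ give the stated size and depth.
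\end{proof}

\section{Optimality}\label{sec:lower}
Every activation in our model has at most two polynomial branches. A \emph{pattern} is a choice of one branch at each neuron, and each input determines a pattern. Once the pattern is frozen, the outputs are polynomials in the inputs and the parameters. The first two bounds use standard pattern counting; see \cite{GJ,BHLM}. ``Almost every'' refers to Lebesgue measure on the nodal values.

\begin{proposition}[Lower bound at every depth]\label{prop:lower}
For almost every $u_h\in V_h^p$ and all $M\ge1$, every network computing $\mathcal E_M[u_h]$ on $\Omega^M$ has size
\[
S\ge\max\{N,\ M\log c\}.
\]
Hence the least size is $\Theta(N+M\log N)$.
\end{proposition}

\begin{proof}
At the input $(z_j,\dots,z_j)$, the first output is $u_j$. Fix a graph, its activations, and the patterns at these $N$ inputs. Then $\bm u$ lies in the image of a polynomial map $\R^S\to\R^N$, which is a null set if $S<N$. There are countably many such choices, so $S\ge N$ for almost every $\bm u$.

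For $K\ne K'$, some basis function vanishes on $K'$ and not on $K$. For almost every $\bm u$, the $c$ element polynomials are therefore distinct. The restrictions of $\mathcal E_M[u_h]$ to the products $K_{k_1}\times\dots\times K_{k_M}$ are then $c^M$ distinct polynomial maps. In each product, some pattern occurs on a set of positive measure, and the frozen network must equal the corresponding map. Thus at least $c^M$ patterns occur, and $2^S\ge c^M$. The last assertion follows from Proposition~\ref{prop:main}.
\end{proof}

\begin{proposition}[Lower bound at fixed depth]\label{prop:depth}
For almost every $u_h\in V_h^p$ and all $M,L,r\ge1$, every network of depth $L$ with activations among the identity, $\sigma_{\mathrm c},\sigma_1,\dots,\sigma_r$ that computes $\mathcal E_M[u_h]$ on $\Omega^M$ has size
\[
S\ge\frac{dM}{8e\,r^L}\,c^{1/(dL)} .
\]
\end{proposition}

\begin{proof}
We use Warren's estimate in the form given in \cite{GJ}: $m\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables take at most $(8e\Delta m/\nu)^\nu$ sign vectors in $\{-,0,+\}^m$.

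Almost every $u_h$ depends on every coordinate, so every input has an outgoing edge and $S\ge dM$. Group the neurons into $L$ levels by the longest path ending at them. Once the pattern on the earlier levels is fixed, the arguments of the activations on the next level are polynomials of degree at most $r^L$ in the $dM$ inputs. Hence at most $(8er^LS/(dM))^{dML}$ patterns occur. By the preceding proof, at least $c^M$ occur.
\end{proof}

For linear elements, ReLU alone suffices at one point, with size $O(N)$ and with the nodal values as output weights \cite{Longo}. The next bound shows that, for parameters as local as these, $M$ separate copies are optimal in order unless products are used.

\begin{proposition}[Lower bound without product modules]\label{prop:local}
Let $p=1$. Fix a graph and activations among the identity, $\sigma_{\mathrm c}$ and $\sigma_1$. Let each weight and bias be an arbitrary function of a fixed set of at most $s$ nodal values. If the network computes $\mathcal E_M[u_h]$ on $\Omega^M$ for every $\bm u\in[-1,1]^N$, then its size is at least $NM/s$.
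\end{proposition}

\begin{proof}
Fix $j$ and an element $K$ containing $z_j$. For each $t\in[0,1]$, consider the network for $u_h=t\Phi_j$, and choose a pattern that occurs on a subset of $K^M$ of positive measure. With this pattern frozen, the network is an affine map with matrix $t\,I_M\otimes(\nabla\Phi_j|_K)^\top$. There are finitely many patterns, so two values $t\ne t'$ share one. The difference of their matrices has rank $M$.

In a frozen network, changing a bias does not change the matrix. Changing the weight of one edge changes it by rank at most one, because a path uses that edge at most once. Hence at least $M$ parameters differ between $t$ and $t'$, and each of them depends on $u_j$. Summing over $j$ gives $sS\ge NM$.
\end{proof}

\section{Application}\label{sec:app}

\begin{example}[Transfer between non-matching meshes]
Let $\mathcal T_h'$ be a second mesh of $\Omega$, with $M$ Lagrange nodes. The interpolant of $u_h$ on $\mathcal T_h'$ is obtained by applying $\mathcal E_M[u_h]$ to those nodes. The network of Proposition~\ref{prop:main} depends on $\mathcal T_h'$ only through $M$. It thus remains valid when the new nodes move, and $\mathcal T_h'$ need not be shape regular.

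For $M\asymp N$, its size is $O(N\log N)$, against order $N^2$ for $M$ copies of the network in \cite{HHY}. By Proposition~\ref{prop:lower}, this order is optimal for almost every $u_h$ among networks that accept arbitrary target points. For $M=O(N/\log N)$, the size is $O(N)$. This range includes the $O(N^{1-1/d})$ nodes on an interface of a quasi-uniform mesh.
\end{example}

\begin{example}[An explicit variant]
The optimal construction uses random graphs and the sorting network of \cite{AKS}. One may instead evaluate every envelope in \eqref{eq:final} by Lemma~\ref{lem:sort}, using Batcher's sorting network with $O(n\log^2n)$ comparators \cite{Bat}. The result is a fully explicit exact network without selectors. Its size is $O((N+M)\log^2(N+M))$.
\end{example}

\section{Conclusion}\label{sec:con}
On shape regular meshes, exact evaluation of almost every Lagrange finite element function at $M$ points has network size $\Theta(N+M\log N)$. This is the order of storing the function once and making a binary search for each point. It is attained with fixed wiring and continuous activations.

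The results concern exact real arithmetic and asymptotic size. The constants in the optimal construction are very large, the magnitudes of the weights depend on the mesh, and we make no claim about rounding errors or running time in practice. We have not determined the optimal order for strictly layered networks, or for meshes that are not shape regular.

\end{document}
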